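# MINIMAX RATES FOR LONGITUDINAL DATA WITH INFINITE-VARIANCE MEASUREMENT ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We observe $n$ random curves, each at $m$ independent uniform times, with i.i.d. errors that have a bounded moment of order $p\le2$ only. The curves have two bounded moments for mean estimation and four for covariance estimation, and the loss is the squared $L_2$ distance. For symmetric errors and a mean in a ball of $B^s_{2,\infty}$, the minimax rate is $n^{-1}+(nm)^{-2s/((4-p)s+1)}$, uniformly in $m$. For $m=2$ and a covariance in a ball of $B^\gamma_{2,\infty}$, it is $n^{-2\gamma/(2\gamma+d)}$, where $d=2+(\gamma-\frac12)(2-p)$ if $\gamma>\frac12$ and $d=2\gamma+1$ otherwise. This needs no symmetry of the errors and no regularity of the mean. The same rate holds for every fixed $m\ge2$ when $d\le3$. In general, however, the exponent depends on the number of visits: a third visit improves it if and only if $(\gamma-\frac12)\min(p,4-2p)>2$.

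**Key words and phrases:** Besov spaces, covariance function, heavy tails, minimax lower bound, projection estimation, sparse functional data.

## 1. Introduction

A longitudinal measurement deviates from the population mean for two reasons: the subject has its own curve, and the instrument makes an error. When both deviations have light tails, averaging removes the errors, and the mean and covariance of the curves are estimated at the usual smoothing rates.

Errors with infinite variance must be truncated. In ordinary regression this does not affect the rate, even for Cauchy errors (Brown, Cai and Zhou (2008)). In longitudinal data, a large response may come from the instrument, and should then be discarded. It may also come from an unusual subject, and then it contributes to the target. This paper measures the cost of that ambiguity.

### 1.1. Considered models

We use the model of Nguyen (2009),
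$$Y_{ij}=X_i(T_{ij})+\epsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m. \tag{1.1}$$
Only the mean $\mu$ and the covariance $\omega$ are assumed regular, with Besov indices $s$ and $\gamma$. Nguyen requires two moments of $X$ to estimate $\mu$, four moments to estimate $\omega$, and a finite error variance for both. His wavelet estimator of $\mu$ has quadratic risk of order $n^{-1}+(nm)^{-2s/(2s+1)}$. For fixed $m$, he estimates $\omega$ at the rate $n^{-\gamma/(\gamma+1)}$ if $\mu$ is known or $s>\gamma+1/2$. For $1/2\le s<\gamma+1/2$ his bound is slower.

We keep the conditions on $X$, and assume only that $E|\epsilon|^p$ is bounded for some $0<p\le2$. Throughout, we write
$$\beta=\gamma-\frac12,\qquad d=\begin{cases}2\gamma+1,&\gamma\le1/2,\\ 2+\beta(2-p),&\gamma>1/2.\end{cases} \tag{1.2}$$
Our results are the following.

- With symmetric errors, the minimax rate for $\mu$ is $n^{-1}+(nm)^{-2s/((4-p)s+1)}$, uniformly in $m$. If $p>1$ and the errors are only centered, the term $(nm)^{-2(p-1)/p}$ is added.
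- The minimax rate for $\omega$ is $n^{-2\gamma/(2\gamma+d)}$ if $m=2$, and for every fixed $m\ge2$ if $d\le3$. The mean may be any bounded function. If $d>3$, no fixed $m$ gives a rate faster than $n^{-2\gamma/(2\gamma+3)}$.
- The exponent for $\omega$ is larger with three visits than with two if and only if $\beta\min(p,4-2p)>2$.

Thus, for fixed $m$, the moment of order two in Nguyen's error assumption cannot be lowered for $\mu$, nor for $\omega$ when $\gamma>1/2$. When $\gamma<1/2$, any positive moment suffices for $\omega$, and his rate can be improved. Regularity of the mean is never needed for $\omega$.

### 1.2. Discussion

Smoothing estimators for (1.1) were studied by Yao, Müller and Wang (2005) and Zhang and Wang (2016), among others. With finite error variance, the minimax rate for the mean is due to Cai and Yuan (2011). The closest covariance result is that of Yan and Yao (2026). For centered curves with four moments, sub-Gaussian errors and $\gamma>1/2$, they obtain the minimax rate $n^{-1}+(nm^2)^{-\gamma/(\gamma+1)}$. Our exponents agree with these at $p=2$. In those results, all fixed $m\ge2$ give the same exponent. For a common grid of times, Berger and Holzmann (2024) estimate the covariance without regularity of the mean. We know of no earlier minimax rates for (1.1) with $p<2$.

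Several of our tools come from other problems.

- Recovering $EX(u)$ from $X(u)+\epsilon$ is a linear functional problem in a convolution model; see Butucea and Comte (2009) for known error laws. Our correction for the unknown law is the usual slope factor of M-estimation (Huber (1964)).
- The use of the max-norm with Grothendieck's inequality comes from matrix completion (Srebro and Shraibman (2005), Cai and Zhou (2016)). Koltchinskii, Lounici and Tsybakov (2015) apply the nuclear norm to covariance functions. We impose these constraints separately on each size class of the responses.
- Moment matching is a standard method for lower bounds (Lepski, Nemirovski and Spokoiny (1999)). We apply it to the fraction of time during which a curve is large. That a rough mean can imitate noise is familiar from variance estimation (Wang, Brown, Cai and Levine (2008)).

Our estimators depend on the parameters of the class. The losses due to heavy-tailed errors are proved with non-Gaussian curves, and we do not claim them for Gaussian $X$. The covariance results concern fixed $m$; Comment 4.3 lists the cases in which the exponent remains open.

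Section 2 gives the model and the truncation method. Sections 3 and 4 treat the mean and the covariance. All proofs are in Section 5.

## 2. Model and Truncation Method

In (1.1), the $X_i$ are independent copies of a jointly measurable process $X$ on $[0,1]$, and we put $\delta=X-\mu$. We assume the following.

- The $T_{ij}$ are i.i.d. uniform on $[0,1]$.
- The $\epsilon_{ij}$ are i.i.d. with an unknown law, and $E|\epsilon|^p\le L$ for some $0<p\le2$.
- Curves, times and errors are independent, and $\sup_uE|X(u)|^q\le L$. Here $q=2$ for the mean and $q=4$ for the covariance.

Constants $c,C>0$ may depend on $p,s,\gamma,L$. In the covariance results they may also depend on $m$.

Let $n\ge4$. We form four groups of $n_1=\lfloor n/4\rfloor$ subjects, and call the last one the *pilot sample*. The other three give $n_1$ independent *units*. A unit consists of all visits $(T_j,Y_j)_{j\le m}$ of one subject, one visit $(T',Y')$ of a second subject, and one response $Y^\circ$ of a third.

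### 2.1. Projection spaces

Fix an integer $N$ larger than the regularity index. For a power of two $K$, let $P_K$ be the orthogonal projection onto the piecewise polynomials of degree less than $N$ on $K$ equal cells. This is the scaling space of the multiwavelets of Alpert (1993). Let $e(t)=(e_k(t))_{k\le NK}$ be its orthonormal basis of rescaled Legendre polynomials. Then
$$\sum_k|e_k(t)|\le C\sqrt K,\qquad \|e_k\|_1\le K^{-1/2}. \tag{2.1}$$
We use the standard approximation bounds (DeVore and Popov (1988))
$$\|\mu-P_K\mu\|_2\le CK^{-s}\|\mu\|_{B^s_{2,\infty}},\qquad \|\omega-(P_K\otimes P_K)\omega\|_2\le CK^{-\gamma}\|\omega\|_{B^\gamma_{2,\infty}}. \tag{2.2}$$

For a kernel $h$, let $[h]=\iint h(u,v)e(u)e(v)^\top du\,dv$. The Frobenius, operator and nuclear norms of a matrix are $\|\cdot\|_F$, $\|\cdot\|_{op}$ and $\|\cdot\|_*$. The max-norm $\|H\|_{\max}$ is the infimum of $\max_k|x_k|\max_l|y_l|$ over Hilbert space factorizations $H_{kl}=\langle x_k,y_l\rangle$.

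### 2.2. Corrected truncation

Fix an odd $C^2$ function $\chi$ with $\chi(y)=y$ on $[-1,1]$, $\chi=0$ outside $[-2,2]$, and $|\chi(y)|\le|y|$. Put
$$F_A(y)=A\chi(y/A),\qquad \kappa_A=E\chi'(Y_{11}/A).$$
By Markov's inequality, $|\kappa_A-1|\le C_1A^{-p}$ with a known constant $C_1$. Fix $A_0\ge2$ with $C_1A_0^{-p}\le1/2$.

For $A\ge A_0$, let $\hat\kappa_A$ be the average of $\chi'(Y_{i1}/A)$ over the pilot sample, clipped to $[1-C_1A^{-p},1+C_1A^{-p}]$. Write $\eta_A=\kappa_A/\hat\kappa_A-1$.

**Lemma 2.1.** *We have $|\eta_A|\le CA^{-p}$ and $E\eta_A^2\le CA^{-p}/n$. Given the pilot sample,*
$$\hat\kappa_A^{-1}EF_A(x+\epsilon)=c_A+(1+\eta_A)x+r_A(x),$$
*where $c_A$ does not depend on $x$, $c_A=0$ for symmetric errors, and*
$$|r_A(x)|\le C\left(A^{-1-p}x^2+(A^{-1-p}+A^{-q})|x|+|x|1_{\{|x|>A/2\}}\right).$$

Without $\hat\kappa_A$, truncation could distort even small values of $X$ by a relative amount $A^{-p}$.

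## 3. Estimation of the Mean Function

Here $q=2$ and $\|\mu\|_{B^s_{2,\infty}}\le L$, with $s>0$. Let $R^{sym}_{nm}=\inf_{\hat\mu}\sup E\|\hat\mu-\mu\|_2^2$, where the supremum is over all such models with symmetric errors. For $p>1$, define $R^0_{nm}$ in the same way with zero-mean errors. Put
$$\rho_{nm}=n^{-1}+(nm)^{-\frac{2s}{(4-p)s+1}}.$$

### 3.1. Truncated projection estimation - upper bound

Let $K$ be the smallest power of two with $K^{(4-p)s+1}\ge nm$, and let $A=A_0K^s$. From the first group of subjects, compute
$$\hat\mu(u)=\frac1{\hat\kappa_An_1m}\sum_{i,j}F_A(Y_{ij})\,e(T_{ij})^\top e(u).$$
For zero-mean errors we estimate the overall level separately. With $A'=(nm)^{1/p}$, set
$$\hat\mu^0=\hat\mu-\int_0^1\hat\mu+\frac1{n_1m}\sum_{i,j}F_{A'}(Y_{ij}).$$

**Theorem 3.1.** *Let $m\ge1$. For symmetric errors, $E\|\hat\mu-\mu\|_2^2\le C\rho_{nm}$. For $p>1$ and zero-mean errors,*
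$$E\|\hat\mu^0-\mu\|_2^2\le C\left(\rho_{nm}+(nm)^{-2(p-1)/p}\right).$$

### 3.2. Lower bound

**Theorem 3.2.** *For all $m\ge1$, $R^{sym}_{nm}\ge c\rho_{nm}$. If $p>1$, then*
$$R^0_{nm}\ge c\left(\rho_{nm}+(nm)^{-2(p-1)/p}\right).$$

**Comment 3.1.** With symmetric errors, the rate $1/n$ is reached exactly when $m\gtrsim n^{1/(2s)+1-p/2}$. The finite-variance threshold $n^{1/(2s)}$ is multiplied by $n^{1-p/2}$, however smooth the mean is.

## 4. Estimation of the Covariance Function

Here $q=4$, $m\ge2$ is fixed, and $\|\omega\|_{B^\gamma_{2,\infty}([0,1]^2)}\le L$, with $\gamma>0$. The errors need not be symmetric or centered. The mean is bounded by the moment condition and is otherwise arbitrary. Let $R_{nm}=\inf_{\hat\omega}\sup E\|\hat\omega-\omega\|_2^2$ over this class.

### 4.1. Projection estimation from two visits - upper bound

For $a\ge0$ let $A_a=2^aA_0$, and abbreviate a subscript $A_a$ to $a$. Define
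$$D_0=\frac{F_0}{\hat\kappa_0},\qquad D_a=\frac{F_a}{\hat\kappa_a}-\frac{F_{a-1}}{\hat\kappa_{a-1}}\quad(a\ge1),\qquad W_\ell(y,y')=\sum_{a+b=\ell}D_a(y)D_b(y').$$
Roughly, $W_\ell$ retains the products $yy'$ of size $2^\ell$. Let $\bar Z_\ell$ be the average over the units of
$$Z_\ell=W_\ell(Y_1,Y_2)\,e(T_1)e(T_2)^\top-W_\ell(Y_1,Y')\,e(T_1)e(T')^\top. \tag{4.1}$$
The second term pairs two different subjects, and removes the mean without smoothing it.

Let $K$ be the smallest power of two with $K^{2\gamma+d}\ge n$, and let $\ell^*=\lceil\gamma\log_2K\rceil$. Let $\hat H_\ell$ be the Frobenius projection of $\bar Z_\ell$ onto the convex set $\{\|H\|_{\max}\le C_22^{-\ell}/K\}$, where $C_2$ is the constant in (5.2). Our estimator is
$$\hat\omega(u,v)=\sum_{\ell=0}^{\ell^*}e(u)^\top\hat H_\ell\,e(v).$$
When $p=2$ and $\gamma>1/2$ we simply take $\hat\omega(u,v)=e(u)^\top\bar Ze(v)$, where $Z$ is (4.1) with $yy'$ in place of $W_\ell(y,y')$.

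**Theorem 4.1.** *For $\gamma>0$ and $0<p\le2$, we have $E\|\hat\omega-\omega\|_2^2\le Cn^{-2\gamma/(2\gamma+d)}$.*

### 4.2. Lower bound

**Theorem 4.2.** *Let $\gamma>0$ and $0<p\le2$.*

1. *We have $R_{n2}\ge cn^{-2\gamma/(2\gamma+d)}$.*
2. *For every fixed $m\ge3$, $R_{nm}\ge cn^{-2\gamma/(2\gamma+\min(d,3))}$.*
3. *If $\beta p<2$, then $R_{n3}\ge cn^{-2\gamma/(2\gamma+d)}$. If $\beta p=2$, then $R_{n3}\ge c(n\log n)^{-2\gamma/(2\gamma+d)}$.*

**Comment 4.1.** The number $d$ acts as a dimension. For $\gamma>1/2$ and $p<2$ it exceeds two, and it increases with the regularity. With two visits, the exponent stays below $2/(4-p)$ for every $\gamma$. For $\gamma<1/2$ we have $d<2$, and the rate does not depend on $p$.

**Comment 4.2.** The losses do not come from ignorance of the error law. Theorem 4.2 and the bound $c\rho_{nm}$ also hold for one known error density $f(y)\asymp(1+|y|)^{-1-p}$; see Lemma 5.3. Such errors have all moments of order less than $p$, so our upper bounds apply with any smaller value of $p$.

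For example, take standard Cauchy errors, $s=\gamma=2$, and $m=2$ or $3$. The minimax risks are $n^{-4/7+o(1)}$ for the mean and $n^{-8/15+o(1)}$ for the covariance. The finite-variance rates are $n^{-4/5}$ and $n^{-2/3}$.

### 4.3. The effect of a third visit

A third visit occasionally falls close to the first. If both responses are large, the curve is the likely cause. The next theorem shows when these rare confirmations are useful.

**Theorem 4.3.** *If $\beta\min(p,4-2p)>2$, there is a $\nu>0$ such that, for all $m\ge3$,*
$$R_{nm}\le Cn^{-(1+\nu)\frac{2\gamma}{2\gamma+d}}.$$

Write $\tau_m=\liminf_n(-\log R_{nm}/\log n)$. Since $d\le3$ is equivalent to $\beta(4-2p)\le2$, Theorems 4.1-4.3 give the following.

**Corollary 4.1.** *We have $\tau_2=2\gamma/(2\gamma+d)$, and $\tau_3>\tau_2$ if and only if $\beta\min(p,4-2p)>2$. For $p\ge4/3$, $\tau_m$ is the same for all $m\ge2$ if and only if $d\le3$.*

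**Comment 4.3.** A third visit never improves the exponent when $\gamma\le2$. For every $\gamma>2$ it does so for $p$ near $4/3$. We have not determined the value of $\tau_3$ when it exceeds $\tau_2$, nor that of $\tau_m$ when $m\ge4$ and $d>3$. These exponents lie between $2\gamma/(2\gamma+d)$ and $2\gamma/(2\gamma+3)$.

### 4.4. The unknown mean function

The same arguments show how far the condition on $\mu$ in Nguyen's Corollary 4.3 can be weakened.

**Corollary 4.2.** *Let $\gamma>1/2$, $1\le p\le2$, and let $m\ge2$ be fixed. Consider instead the class*
$$\sup_uE\delta(u)^4\le L,\qquad E\epsilon^2\le L,\qquad \|\omega\|_{B^\gamma_{2,\infty}}\le L,\qquad \int_0^1|\mu|^p\le L.$$
*The rate $n^{-\gamma/(\gamma+1)}$ is attainable for $\omega$ over this class if and only if $p=2$.*

## 5. Proofs

### 5.1. Mean estimation - upper bound

**Proof of Lemma 2.1.** We have $\operatorname{Var}\chi'(Y_{11}/A)\le CP(|Y_{11}|>A)\le CA^{-p}$. Clipping does not increase the error of $\hat\kappa_A$, and it gives $\hat\kappa_A\ge1/2$. The bounds on $\eta_A$ follow.

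Let $H(x)=EF_A(x+\epsilon)$. Then $|H'|\le C$ everywhere. For $|x|\le A/2$,
$$|H''(x)|\le CA^{-1}P(|\epsilon|\ge A/2)\le CA^{-1-p}.$$
Since $\kappa_A=EH'(X(T))$, we get $|\kappa_A-H'(0)|\le C(A^{-1-p}+A^{-q})$. Put
$$c_A=H(0)/\hat\kappa_A,\qquad r_A(x)=(H(x)-H(0)-\kappa_Ax)/\hat\kappa_A.$$
Use Taylor's formula when $|x|\le A/2$, and the Lipschitz bound otherwise. For symmetric errors, $H(0)=0$ because $\chi$ is odd. ∎

**Proof of Theorem 3.1.** Condition on the pilot sample. We have $F_A(y)^2\le CA^{2-p}|y|^p$ and $|e(t)|^2\le CK$. The summands of $\hat\mu$ are independent given the curves, so the expected conditional variance of $\hat\mu$ in $L_2$ is at most $CKA^{2-p}/(nm)$.

The conditional mean is the average of the functions $P_KH(X_i)/\hat\kappa_A$. Its variance is at most $C/n$, because $H$ is Lipschitz. Its expectation is
$$P_K\{c_A+(1+\eta_A)\mu+Er_A(X)\},$$
and $E|r_A(X(u))|\le C/A$ by Lemma 2.1. Averaging over the pilot sample gives
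$$E\|\hat\mu-c_A-\mu\|_2^2\le C\left(K^{-2s}+A^{-2}+\frac1n+\frac{KA^{2-p}}{nm}\right)\le C\rho_{nm}.$$
This proves the symmetric case.

In general, $c_A$ cancels in $\hat\mu-\int\hat\mu$. For zero-mean errors, the average of the $F_{A'}(Y_{ij})$ estimates $\int\mu=EY_{11}$. Its bias is at most $CA'^{\,1-p}$, and its variance is at most $C/n+CA'^{\,2-p}/(nm)$. The choice of $A'$ finishes the proof. ∎

### 5.2. Covariance estimation - upper bound

**Lemma 5.1.** *Let $Z$ be a sum of two random matrices of the form $Ve(T)e(\tilde T)^\top$. In each of them, assume that $T,\tilde T$ are independent uniform variables, $|V|\le M$, and $E(V^2\mid T,\tilde T)\le v$. Let $\bar Z$ be the average of $n_1$ independent copies of $Z$. Suppose that $EZ=[h]+\Theta$, where $h(t,t')=\langle x(t),y(t')\rangle$ in some Hilbert space.*

*(i) If $\sup|x|\sup|y|\le\Lambda$, the projection $\hat H$ of $\bar Z$ onto $\{\|H\|_{\max}\le\Lambda/K\}$ satisfies*
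$$\left(E\|\hat H-[h]\|_F^2\right)^{1/2}\le\|\Theta\|_F+C\min\left\{\frac{vK^2}n,\ \Lambda\sqrt{\frac{vK}n}+\frac{\Lambda MK}n\right\}^{1/2}.$$

*(ii) If $\|x\|_2\|y\|_2\le\Lambda$, the projection onto $\{\|H\|_*\le\Lambda\}$ satisfies the same bound, with the second entry of the minimum multiplied by $\log(2K)$.*

**Proof.** We have $[h]_{kl}=\langle\int xe_k,\int ye_l\rangle$. Hence $[h]$ lies in the constraint set, by (2.1) in case (i) and by Bessel's inequality in case (ii). Projection onto a closed convex set is 1-Lipschitz, so we may replace $\bar Z$ by $\bar Z-\Theta$ at the cost $\|\Theta\|_F$.

Put $\Upsilon=\bar Z-EZ$. After this replacement, the projection satisfies
$$\|\hat H-[h]\|_F^2\le\langle\Upsilon,\hat H-[h]\rangle.$$
The first entry of the minimum follows, since $E\|\Upsilon\|_F^2\le CvK^2/n$.

For (i), Grothendieck's inequality states that
$$\langle\Upsilon,H\rangle\le2\|H\|_{\max}\max_{\sigma,\sigma'}\sigma^\top\Upsilon\sigma',$$
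where $\sigma,\sigma'$ range over sign vectors. By (2.1), $\sigma^\top Z\sigma'$ is bounded by $CKM$ and has second moment at most $CK^2v$. Bernstein's inequality and a union bound over the $4^{NK}$ pairs give
$$E\max_{\sigma,\sigma'}\sigma^\top\Upsilon\sigma'\le CK\left(\sqrt{vK/n}+MK/n\right).$$

For (ii), use $\langle\Upsilon,H\rangle\le\|H\|_*\|\Upsilon\|_{op}$. We have $\|Z\|_{op}\le CKM$, and both $EZZ^\top$ and $EZ^\top Z$ have norm at most $CKv$. The matrix Bernstein inequality (Tropp (2015, Thm. 6.1.1)) gives
$$E\|\Upsilon\|_{op}\le C\left(\sqrt{vK\log(2K)/n}+MK\log(2K)/n\right).\qquad∎$$

**Proof of Theorem 4.1.** First let $p=2$ and $\gamma>1/2$. Then $EZ=[\omega]$, and
$$E\|Z\|_F^2\le CK^2E(1+\|\mu\|_2^2+\|\delta\|_2^2)^2\le CK^2.$$
The risk is at most $C(K^{-2\gamma}+K^2/n)$, as required. In all other cases we condition on the pilot sample. The constants below do not depend on it.

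*The target of each level.* Put $g_0(x)=x+r_0(x)$, $g_a=r_a-r_{a-1}$ for $a\ge1$, and $\eta_{-1}=0$. By Lemma 2.1,
$$ED_a(x+\epsilon)=\text{const}+g_a(x)+(\eta_a-\eta_{a-1})x,$$
and, for $a\ge1$,
$$|g_a(x)|\le C\left(A_a^{-1-p}(1+x^2)+|x|1_{\{|x|>A_a/4\}}\right). \tag{5.1}$$
Summing geometric series gives $\sum_a4^ag_a(x)^2\le C(1+x^4)$. Hence there is a $C_2=C_2(p,L)$ with
$$\sup_u\sum_{a\ge0}4^aEg_a(X(u))^2\le C_2. \tag{5.2}$$
Also $\sum_ag_a(X(u))=X(u)$ in mean square, because $r_a(X(u))\to0$. Therefore $\omega=\sum_\ell\omega_\ell$, where
$$\omega_\ell(u,v)=\sum_{a+b=\ell}\operatorname{Cov}\big(g_a(X(u)),g_b(X(v))\big).$$

The kernel $2^\ell\omega_\ell(u,v)$ is the inner product of the centered versions of
$$\big(2^ag_a(X(u))\big)_{a\le\ell}\quad\text{and}\quad\big(2^{\ell-a}g_{\ell-a}(X(v))\big)_{a\le\ell}.$$
By (5.2), $\omega_\ell$ satisfies the condition of Lemma 5.1(i) with $\Lambda=C_22^{-\ell}$. In particular, $|\omega_\ell|\le C_22^{-\ell}$.

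The errors are independent, so $EZ_\ell=[\omega_\ell]+\Theta_\ell$, where $\Theta_\ell$ collects the terms that contain some $\eta_a$. By (5.2) and Lemma 2.1,
$$\sum_\ell\|\Theta_\ell\|_F\le C\bar\eta,\qquad\text{where }\bar\eta=\sum_a|\eta_a|\text{ satisfies }\bar\eta\le C,\quad E\bar\eta^2\le C/n. \tag{5.3}$$

*The noise of each level.* We have $|D_a|\le C2^ad_a$, where $d_0(y)=1_{\{|y|\le2A_0\}}$ and, for $a\ge1$,
$$d_a(y)=1_{\{A_a/2<|y|\le2A_a\}}+A_a^{-1-p}|y|1_{\{|y|\le A_a/2\}}. \tag{5.4}$$
These functions satisfy $\sum_ad_a\le C$ and $\sum_a2^{ap}d_a(y)\le C(1+|y|^p)$. Thus $|W_\ell|\le C2^\ell$, and
$$W_\ell(y,y')^2\le C4^\ell\sum_{a+b=\ell}d_a(y)d_b(y')\le C2^{\ell(2-p)}(1+|y|^p)(1+|y'|^p).$$
Since the errors are independent and $2p\le4$, Lemma 5.1 applies with $M=C2^\ell$ and $v=C2^{\ell(2-p)}$.

*Summation.* By (2.2), (5.3), Minkowski's inequality and $2^{-\ell^*}\le K^{-\gamma}$,
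$$\left(E\|\hat\omega-\omega\|_2^2\right)^{1/2}\le C\Big(K^{-\gamma}+n^{-1/2}+\sum_{\ell\le\ell^*}\mathcal E_\ell^{1/2}\Big),$$
where
$$\mathcal E_\ell=\min\left\{\frac{2^{\ell(2-p)}K^2}n,\ 2^{-\ell p/2}\sqrt{\frac Kn}+\frac Kn\right\}.$$

Put $\Xi=K^{2\gamma+d}/n$, so that $1\le\Xi\le C$. If $\gamma\le1/2$, then $\mathcal E_\ell\le\Xi K^{-2\gamma}(2^{-\ell p/2}+K^{1-d})$. If $\gamma>1/2$, put $x_\ell=2^\ell K^{-\beta}$. Substituting (1.2) gives
$$\mathcal E_\ell\le\Xi K^{-2\gamma}\left\{\min\big(x_\ell^{2-p},x_\ell^{-p/2}\big)+K^{1-d}\right\}, \tag{5.5}$$
and here $0<p<2$. In both cases the square roots of the first terms have a bounded sum. The terms $K^{(1-d)/2}$ also have a bounded sum, because $d>1$ and $\ell^*=O(\log K)$. The risk is therefore at most $CK^{-2\gamma}$. ∎

### 5.3. Covariance estimation - the third visit

**Proof of Theorem 4.3.** We may assume that $n$ is large. The hypothesis implies $p<2$, $\beta>0$ and $d>3$. Choose $\lambda',\lambda$ with
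$$2/\beta<\lambda'<\lambda<\min\{p,\ 4-2p,\ (d-1)/\beta\}.$$
Small constants $\varrho,\nu>0$ will be fixed at the end, in this order.

Let $K$ be the smallest power of two with $K^{2\gamma+d}\ge n^{1+\nu}$, and keep the other notation of Section 5.2. Now $1\le\Xi\le Cn^\nu$, and (5.5) still holds. We keep $\hat H_\ell$ unless $K^{-\varrho}\le x_\ell\le K^\varrho$. At these critical levels, we estimate each term $\operatorname{Cov}(g_a(X(u)),g_b(X(v)))$ of $\omega_\ell$ separately. By transposition it suffices to treat $a\ge b$.

*Splitting a term.* Write $A=A_a$ and $B=A_b$, so that $A\ge2^{\ell/2}$. Let $J$ and $k$ be the smallest powers of two that are at least $A^\lambda$ and $A^{\lambda'}$, respectively. Write $T_1\sim T_3$ if the two times lie in the same cell of length $1/J$. Define
$$U=D_a(Y_1)-D_a(Y^\circ),\qquad U_1=U\,J\,1_{\{T_1\sim T_3,\ |Y_3|>A/8\}},\qquad U_2=U-U_1,$$
$$Z^{(i)}=U_i\,e(T_1)\{D_b(Y_2)e(T_2)-D_b(Y')e(T')\}^\top,\qquad i=1,2.$$
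Put $G(u)=g_a(X(u))-Eg_a(X(T_1))$ and
$$\Psi(u)=P(|Y_3|>A/8\mid X,\ T_3\sim u).$$
Then $EZ^{(i)}=[h_i]+\Theta^{(i)}$ with $\|\Theta^{(i)}\|_F\le C\bar\eta$, where
$$h_1(u,v)=\operatorname{Cov}\big(G(u)\Psi(u),g_b(X(v))\big),$$
$$h_2(u,v)=\operatorname{Cov}\big(G(u)(1-\Psi(u)),g_b(X(v))\big).$$
The sum $h_1+h_2$ is the required term. We show that the first piece has a smaller variance than before, and the second a smaller radius. Below, $\zeta>0$ is a small constant that does not depend on $\varrho$ or $\nu$.

*The first piece.* By (5.4), for every $j\ge0$,
$$ED_j(x+\epsilon)^2\le CA_j^2\big(A_j^{-p}+1_{\{|x|>A_j/4\}}\big).$$
Also $P(|x+\epsilon|>A/8)\le CA^{-p}+1_{\{|x|>A/16\}}$. Given the curves and the times, the errors are independent, so these bounds multiply. Every resulting term that contains an indicator at scale $A$ has expectation $O(A^{-4})$. Moreover, $T_1\sim T_3$ has probability $1/J$ given $T_1$. For $Z^{(1)}$ we may therefore take
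$$v=CJA^2B^2(A^{-2p}B^{-p}+A^{-4})\le C(AB)^{2-p}A^{\lambda-\min(p,4-2p)}\le C2^{\ell(2-p)}A^{-2\zeta}.$$
By (5.2), Lemma 5.1(ii) applies with $\Lambda=C2^{-\ell}$.

*The second piece.* The last display and the bound $D_j(y)^2\le C2^{j(2-p)}(1+|y|^p)$ allow $v=C2^{\ell(2-p)}$ for $Z^{(2)}$. To reduce the radius, we need a continuity property of the curves.

Let $\Omega$ be the covariance operator. For a power of two $k'$, the projection $\Pi=P_{2k'}-P_{k'}$ has rank $Nk'$. By (2.2),
$$E\|\Pi\delta\|_2^2=\operatorname{tr}(\Pi\Omega\Pi)\le\sqrt{Nk'}\,\|\Pi\Omega\Pi\|_F\le Ck'^{-\beta}.$$
Summing over $k'\ge k$ gives $E\|\delta-P_k\delta\|_2^2\le Ck^{-\beta}$.

On a cell $I$ of length $1/k$, we have $|(P_k\delta)'|\le Ck^2\int_I|\delta|$. By Jensen's inequality, the fourth moment of this bound is at most $Ck^4$. Let $\tilde P$ denote probability given $T_1\sim T_3$. Under $\tilde P$, each of the two times is uniform, and they lie in the same cell of length $1/k$. Since $\mu$ is bounded and $A$ is large,
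$$\tilde P\big(|X(T_1)-X(T_3)|>A/16\big)\le CA^{-2}k^{-\beta}+CA^{-4}(k/J)^4\le CA^{-4-4\zeta}.$$
The last step uses $\beta\lambda'>2$ and $\lambda'<\lambda$.

Let $\mathcal A=\{|X(T_1)|>A/4,\ |Y_3|\le A/8\}$. On $\mathcal A$, either $|X(T_1)-X(T_3)|>A/16$ or $|\epsilon_3|>A/16$. Hence
$$\tilde P(\mathcal A)\le CA^{-4-4\zeta}+CA^{-4-p}\le CA^{-4-4\zeta}.$$
By (5.1), $|Eg_a(X(T_1))|\le CA^{-1-p}$. Using (5.1) again, then $(1-\Psi)^2\le1-\Psi$, and then the Cauchy-Schwarz inequality,
$$E\int_0^1G^2(1-\Psi)^2\le CA^{-2-2p}+C\tilde E\big(X(T_1)^21_{\mathcal A}\big)\le CA^{-2-2\zeta}.$$
Thus Lemma 5.1(ii) applies to $Z^{(2)}$ with $\Lambda=C2^{-\ell}A^{-\zeta}$.

*Conclusion.* For both pieces, $M=CJ2^\ell$ and $\Lambda\sqrt v\le C2^{-\ell p/2}A^{-\zeta}$. Apart from the pilot term $C/n$, each nuclear norm projection has mean squared error at most
$$C\log(2K)\,\Xi K^{-2\gamma}\left(x_\ell^{-p/2}A^{-\zeta}+JK^{1-d}\right).$$
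At a critical level, the last factor is at most
$$CK^{\varrho p/2-\zeta(\beta-\varrho)/2}+CK^{(\beta+\varrho)\lambda+1-d}.$$
Since $\beta\lambda<d-1$, both exponents are negative for small $\varrho$. Fix such a $\varrho$.

Together with (5.5) at the other levels, this bounds the mean squared error of each of the $O(\log^2K)$ pieces by $C\Xi K^{-2\gamma-\zeta'}$. Here $\zeta'>0$ does not depend on $\nu$. Take $\nu<\zeta'/(2\gamma+d)$. Then $\Xi K^{-\zeta'}$ is bounded by a negative power of $K$, up to a constant, and the total risk is at most $CK^{-2\gamma}$. ∎

### 5.4. Tools for the lower bounds

We use Fano's inequality in the following form (see Tsybakov (2009, Chap. 2)). Let $|\mathcal S|\ge16$. Suppose that each law of the data, indexed by $S\in\mathcal S$, has Kullback divergence at most $\frac14\log|\mathcal S|$ from one reference law. Then every test for $S$ has average error probability at least $1/2$.

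Consequently, the minimax risk is at least a constant times the smallest squared distance between the targets. This remains true if each law is changed by at most $1/4$ in total variation. Recall also that the Kullback divergence is bounded by the $\chi^2$ divergence.

Fix a nonzero $\varphi\in C_c^\infty(0,1)$ with $0\le\varphi\le1$. Our targets are sums of rescaled smooth bumps, of finitely many shapes, on disjoint cells or squares with side of order $1/K$. For such a function $h$, the derivatives of order $N$ have $L_2$ norm at most $CK^N\|h\|_2$. Bounding the modulus of smoothness gives
$$\|h\|_{B^t_{2,\infty}}\le CK^t\|h\|_2,\qquad 0<t<N. \tag{5.6}$$
It suffices to verify the class conditions up to constants, since $X$ and $\epsilon$ can be multiplied by one small constant.

**Lemma 5.2.** *There is a universal $C_0$ with the following property. For $K\ge64$ and $1\le k\le K$, there is a set $\mathcal S(K,k)$ of $K\times k$ sign matrices with $\log|\mathcal S(K,k)|\ge Kk/16$. Its members satisfy $\|S\|_{op}\le C_0\sqrt K$, and any two differ in at least $Kk/4$ entries.*

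**Proof.** A uniform sign matrix has expected operator norm $O(\sqrt K)$, so at least half of all sign matrices satisfy the norm bound. By Hoeffding's inequality, a Hamming ball of radius $Kk/4$ contains at most a fraction $e^{-Kk/8}$ of all sign matrices. Greedy selection gives at least $e^{Kk/8}/2$ members. ∎

For $A\ge2$, define the symmetric density
$$f_A(y)\propto(1+|y|)^{-4}+A^{-p}(1+|y|)^{-1}(1+|y|/A)^{-3}.$$
Its normalizing constant is bounded above and below, and its $p$th absolute moment is bounded, uniformly in $A$.

**Lemma 5.3.** *Let $\epsilon$ have density $f=f_A$, and let $U$ be independent and uniform on $[-2,2]$. For $0\le t\le A$, the density of $tU+\epsilon$ is at most $CA^pf$. The same holds, for all $A\ge2$, for a fixed density $f(y)\asymp(1+|y|)^{-1-p}$.*

**Proof.** Suppose that $t\le1/4$ or $|y|\ge4t$. For $|x|\le2t$ we then have $1+|y-x|\ge(1+|y|)/2$, so $f(y-x)\le Cf(y)$.

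Otherwise, the density at $y$ is at most $1/(4t)\le2/(1+|y|)$. In this case $|y|\le4A$, so $f(y)\ge cA^{-p}/(1+|y|)$. ∎

The divergence bounds below use no other property of $f$. This justifies Comment 4.2.

### 5.5. Mean estimation - lower bound

**Proof of Theorem 3.2.** Let $K\ge64$ be the smallest integer with $K^{(4-p)s+1}\ge nm$. Put $A=A_*K^s$, with a large constant $A_*$, and $\theta=A^{-2}$. The errors have density $f=f_A$. For $S\in\mathcal S(K,1)$, let
$$\psi_S(t)=\sum_{c=1}^KS_c\,\varphi(Kt-c+1).$$

Divide $[0,1]$ into $Q\ge4nm^2$ equal intervals. For each subject and each interval, draw independent uniform variables $R,R'$ on $[0,1]$. For $t$ in that interval, set
$$X(t)=\begin{cases}AR,&R'\le\theta(1+\psi_S(t))/2,\\-AR,&\theta(1+\psi_S(t))/2<R'\le\theta,\\0,&R'>\theta.\end{cases}$$
Then $EX(t)^2\le1$ and $\mu=\psi_S/(2A)$. By (5.6), the Besov norm of $\mu$ is bounded. Distinct $S$ give means at squared distance at least $cA^{-2}$.

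With probability at least $3/4$, no subject has two times in the same small interval. Thus the data are within $1/4$ in total variation of $nm$ independent pairs $(T,Y)$ with conditional density
$$(1-\theta)f+\theta(g+\psi_S(t)h).$$
Here $g\pm h$ is the density of $\pm AR+\epsilon$. By Lemma 5.3, $|h|\le g\le CA^pf$. The $\chi^2$ divergence of one pair from the law with $\psi_S=0$ is therefore at most
$$2\theta^2\int h^2/f\le CA^{p-4}.$$
The total Kullback divergence is at most $CA_*^{p-4}K$. For large $A_*$, Fano's inequality gives the lower bound $cK^{-2s}$.

For the term $1/n$, compare $X\equiv0$ with a constant curve that equals $\sqrt n$ with probability $1/(2n)$, and zero otherwise. The laws of the data are within $1/2$ in total variation, and the means differ by $1/(2\sqrt n)$.

For $p>1$, these bounds also apply to $R^0_{nm}$. The last term comes from the usual two-point argument for a heavy-tailed mean (Devroye, Lerasle, Lugosi and Oliveira (2016)). Let $B$ be a Bernoulli variable with parameter $\theta=1/(2nm)$. Compare $X=\epsilon=0$ with
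$$X\equiv\theta^{1-1/p},\qquad \epsilon=\theta^{-1/p}(B-\theta).$$
Here $E\epsilon=0$ and $E|\epsilon|^p\le2$. In the second model all responses vanish with probability at least $1/2$, which gives the bound $c\theta^{2(p-1)/p}$. ∎

### 5.6. Covariance estimation - lower bound

We divide $[0,1]$ into $2K$ equal cells. A point of cell $c$ is written $t=(c-1+z)/(2K)$, with local coordinate $z\in[0,1]$. Let $O$ be the set of cells visited by a subject.

**Proof of Theorem 4.2 for $\gamma>1/2$.** Let $K\ge64$, $A=A_*K^{\beta/2}$ and $\theta=A^{-4}$, with a large constant $A_*$. The errors have density $f=f_A$.

*Correlated signs.* Put $\alpha=1/(2C_0\sqrt K)$. For $S\in\mathcal S(K,K)$, let $\mathbb Q_S$ be the law of the sign vector $\xi$ of a centered Gaussian vector with covariance
$$\begin{pmatrix}I&\alpha S^\top\\ \alpha S&I\end{pmatrix}\succeq I/2.$$
Define $\mathbb Q_{-S}$ and $\mathbb Q_0$ in the same way. For a set $\mathcal I$ of at most $m$ cells, write $\xi_{\mathcal I}=\prod_{c\in\mathcal I}\xi_c$. We use three facts.

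- If $|\mathcal I|$ is odd, then $E\xi_{\mathcal I}=0$.
- If $|\mathcal I|=2$, then $E\xi_{\mathcal I}=0$ within each half of the cells. Across the halves, it is $(2/\pi)\arcsin\alpha$ times the corresponding entry of $S$. In particular, it is odd in $S$.
- If $|\mathcal I|\ge4$, then $|E\xi_{\mathcal I}|\le C\alpha^2$.

To see the third fact, note that $E\xi_{\mathcal I}$ is a smooth function on the compact convex set of correlation matrices of order $|\mathcal I|$ that dominate $I/2$. It vanishes when at most one pair of coordinates is correlated. Its value and gradient at the identity are thus zero, and Taylor's formula applies.

*The curves.* Let $\rho_j=j/m$ for $1\le j\le m-1$. Solving a Vandermonde system and normalizing gives weights $w_j$, depending only on $m$, such that
$$\sum_j|w_j|=1,\qquad\sum_jw_j\rho_j^2=w_*>0,\qquad\sum_jw_j\rho_j^l=0\quad(3\le l\le m). \tag{5.7}$$

With probability $1-\theta$, set $X=0$. Otherwise draw $j$ with probability $|w_j|$, and draw $\xi$ from $\mathbb Q_{\operatorname{sgn}(w_j)S}$. Independently for each cell, draw a Bernoulli variable $B_c$ with parameter $\rho_j$, and independent uniform variables $R_c,R_c'$ on $[0,1]$. On cell $c$, set
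$$X(t)=A\,B_c\,\xi_c\,(R_c+R_c'z)\,\varphi(z).$$
Then $\mu=0$ and $EX(t)^4\le16$.

On each of the $2K$ diagonal squares, the covariance $\omega_S$ is $A^{-2}$ times a fixed bump. On each of the $2K^2$ squares that join the two halves, it is another fixed bump multiplied by $A^{-2}w_*(2/\pi)\arcsin\alpha$ and by an entry of $S$. It vanishes elsewhere. Hence, for $S\ne S'$,
$$\|\omega_S\|_2^2\le\frac{CA^{-4}}K,\qquad \|\omega_S-\omega_{S'}\|_2^2\ge\frac{cA^{-4}}K=cA_*^{-4}K^{-2\gamma}. \tag{5.8}$$
By (5.6), the Besov norms are bounded.

*The likelihood.* Condition on the times of one subject. For $c\in O$, let $f_c$ be the joint density of the responses in cell $c$ when $X$ vanishes there. Let $g_c\pm h_c$ be their density when $B_c=1$ and $\xi_c=\pm1$, so that $|h_c|\le g_c$. The density of all the responses is
$$\mathcal L_S=(1-\theta)\prod_{c\in O}f_c+\theta\sum_j|w_j|\,E_j\prod_{c\in O}\{f_c+\rho_j(g_c-f_c)+\rho_j\xi_ch_c\},$$
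where $E_j$ is expectation under $\mathbb Q_{\operatorname{sgn}(w_j)S}$. The reference density $\mathcal L_0$ uses independent signs. It satisfies
$$\mathcal L_0\ge\tfrac12\prod f_c,\qquad \mathcal L_0\ge m^{-m}\theta\prod(f_c+g_c). \tag{5.9}$$

Expanding the product gives $\mathcal L_S-\mathcal L_0=\sum_{\mathcal I}\Delta_{\mathcal I}$. The sum is over the nonempty subsets $\mathcal I\subset O$ of even size, and
$$\Delta_{\mathcal I}=\theta\sum_j|w_j|\,(E_j\xi_{\mathcal I})\,\rho_j^{|\mathcal I|}\prod_{c\in\mathcal I}h_c\prod_{c\in O\setminus\mathcal I}\{f_c+\rho_j(g_c-f_c)\}.$$
There are at most $2^m$ terms. The second bound in (5.9) gives
$$\int\frac{\Delta_{\mathcal I}^2}{\mathcal L_0}\le\begin{cases}C\theta/K,&|\mathcal I|=2,\\ C\theta/K^2,&|\mathcal I|\ge4.\end{cases} \tag{5.10}$$

For $|\mathcal I|=2$, oddness in $S$ turns $|w_j|$ into $w_j$. Then (5.7) removes every term that contains a factor $g_c-f_c$, and we obtain
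$$\Delta_{\mathcal I}=\theta w_*(E_{\mathbb Q_S}\xi_{\mathcal I})\prod_{c\in\mathcal I}h_c\prod_{c\in O\setminus\mathcal I}f_c.$$
The first bound in (5.9) now gives
$$\int\frac{\Delta_{\mathcal I}^2}{\mathcal L_0}\le\frac{C\theta^2}K\prod_{c\in\mathcal I}\int\frac{g_c^2}{f_c}. \tag{5.11}$$
The variable $R_c+R_c'z$ has density at most one, supported in $[0,2]$. For a cell with one visit, Lemma 5.3 therefore gives $\int g_c^2/f_c\le CA^p$.

*Parts 1 and 2.* Some cell has several visits with probability at most $m^2/K$. Use (5.10) on this event, and also for all $|\mathcal I|\ge4$. Use (5.11) in the remaining cases. After averaging over the times, the divergence for one subject satisfies
$$\chi^2\le C\left(\frac{A^{2p-8}}K+\frac{A^{-4}}{K^2}\right)\le CA_*^{-4}K^2\left(K^{-2\gamma-d}+K^{-2\gamma-3}\right).$$
For $m=2$ the second term is absent, since $\mathcal L_S=\mathcal L_0$ when both visits fall in one cell.

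Let $d'=d$ if $m=2$, and $d'=\min(d,3)$ otherwise. Choose the smallest $K\ge64$ with $K^{2\gamma+d'}\ge n$. For large $A_*$ we have $n\chi^2\le K^2/64$. Fano's inequality and (5.8) give $R_{nm}\ge cK^{-2\gamma}$.

*Part 3.* Let $m=3$, so that there are no terms with $|\mathcal I|\ge4$. If all three visits share a cell, then $\mathcal L_S=\mathcal L_0$. Suppose that exactly two visits share a cell $c$, with local coordinates $z,z'$.

The pair $(R_c+R_c'z,\ R_c+R_c'z')$ has density at most $1/|z-z'|$, supported in $[0,2]^2$. Applying Lemma 5.3 to each coordinate gives $\int g_c^2/f_c\le CA^{2p}/|z-z'|$. By (5.10) and (5.11), the conditional divergence is at most
$$CK^{-1}\theta^2A^{3p}\min(A^4,|z-z'|^{-1}).$$
The average of this minimum over $z,z'$ is $O(\log A)$, and the configuration has probability $O(1/K)$. Hence
$$\chi^2\le\frac{CA^{2p-8}}K\left(1+\frac{A^p\log A}K\right)\le CA_*^{-1}K^{2-2\gamma-d}\left(1+K^{\beta p/2-1}\log K\right).$$
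Choose $K^{2\gamma+d}\asymp n$ if $\beta p<2$, and $K^{2\gamma+d}\asymp n\log n$ if $\beta p=2$. Fano's inequality applies as before. ∎

**Proof of Theorem 4.2 for $\gamma\le1/2$.** Here $d\le2$, so all three parts assert the bound $cn^{-2\gamma/(4\gamma+1)}$. Fix any admissible error law.

Take powers of two $k\le K$ with $k\asymp K^{2\gamma}$ and $K\ge64$. Let $V$ be the $K\times k$ matrix formed by stacking $K/k$ identity matrices. For $S\in\mathcal S(K,k)$, put
$$U=\begin{pmatrix}V\\k^{-1/2}S\end{pmatrix},\qquad \Gamma=\frac{I+UU^\top}2.$$
The matrix $\Gamma$ has unit diagonal, and $\Gamma\succeq I/2$. Since $U$ has rank $k$ and $\|U\|_{op}^2\le CK/k$, we also have $\|\Gamma\|_F^2\le CK^2/k$.

Let $X(t)=G_c\varphi(z)$ on cell $c$, where $G\sim N(0,\Gamma)$. Then $\|\omega_S\|_2^2\le C/k$, and the Besov norm is bounded by (5.6). Each entry of $S$ occurs $K/k$ times in an off-diagonal block of $\Gamma$. Hence $\|\omega_S-\omega_{S'}\|_2^2\ge c/k$ for $S\ne S'$.

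Take $\Gamma=I$ as the reference. Revealing $(G_c)_{c\in O}$ can only increase the divergence. Since $x-1-\log x\le(x-1)^2$ for $x\ge1/2$, the Kullback divergence for one subject is at most
$$E\|\Gamma_{OO}-I\|_F^2\le m^2(2K)^{-2}\|\Gamma\|_F^2\le C/k.$$
Fano's inequality applies once $Kk^2\ge Cn$. Taking $K$ to be a large multiple of $n^{1/(4\gamma+1)}$, rounded to a power of two, gives the bound $c/k\asymp n^{-2\gamma/(4\gamma+1)}$. ∎

**Proof of Corollary 4.2.** For $p=2$, the first paragraph of the proof of Theorem 4.1 applies, since it uses only a bound on $\|\mu\|_2$.

For $p<2$, take as $\delta$ the curves constructed for $\gamma>1/2$, and take $\epsilon=0$. Put a prior on $\mu$ as follows: it is constant on each of $Q$ equal intervals, with independent values drawn from $f_A$. Rescale so that the $p$th absolute moment of these values is at most $L/2$.

Let $Q\to\infty$ with $n$ fixed. With probability tending to one, $\int|\mu|^p\le L$ and all $nm$ times lie in different intervals. Hence, for the prior conditioned on $\int|\mu|^p\le L$, the laws of the data converge in total variation to those used for Theorem 4.2. The minimax risk is thus at least $cn^{-2\gamma/(2\gamma+\min(d,3))}$. This is slower than $n^{-\gamma/(\gamma+1)}$, because $d>2$. ∎
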